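\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Win}{\textnormal{\textsc{Win}}}
\newcommand{\E}{\mathbb{E}}

\title{The quantum speedup for Subtraction games\\ needs almost linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khadiev and Kravchenko find the winner of a Subtraction game of $n$ stones, given by its matrix of legal moves, with $O(n^{3/2}\log n)$ quantum queries and a table of $n$ bits. Classical algorithms need $\Theta(n^2)$ queries.

We prove that every bounded-error quantum algorithm which decides the winner with $T$ queries and $S$ qubits of memory (classical bits included) satisfies $T^2S=\widetilde\Omega(n^4)$. Their algorithm attains this bound up to logarithmic factors. So the full speedup needs almost linear memory, and with memory $n^{o(1)}$ no polynomial speedup is left.

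More generally, if a move takes at most $b$ stones, where $b$ is at least an absolute constant, then $T=\widetilde\Omega\big(nb/\sqrt{\min\{S,b\}}\big)$. This is tight up to logarithmic factors once $S\ge b+O(\log n)$.
\end{abstract}

\section{Introduction}

In a Subtraction game two players remove stones from one heap, and a binary matrix tells which moves are legal. Khadiev and Kravchenko \cite{kk} solve such a game by dynamic programming with Grover's search, in $O(n^{3/2}\log n)$ queries. The number of queries can be improved only by the logarithm: a tight bound $\Theta(n^{3/2})$ is reported in \cite{senge}. But the algorithm also keeps the values of all $n$ positions and reads them in superposition, while Grover's search itself needs only $O(\log n)$ qubits. Can the table be made smaller?

Here we show that it can be made smaller only at the price of the speedup. An algorithm with $S\le n$ qubits needs $\widetilde\Omega(n^2/\sqrt S)$ queries just to tell who wins (Theorem~\ref{th:main}). It needs $\Omega(n^{5/2}/S)$ queries to print the values of all positions (Theorem~\ref{th:table}). A tilde hides powers of $\log n$. The bounds are unconditional and allow arbitrary operations between the queries. They count classical memory as a part of $S$, which is necessary, since the table of \cite{kk} holds classical bits.

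Most quantum time--space tradeoffs \cite{ksw,hm,bkw,bhk} follow Borodin and Cook \cite{bc} and need a long output. Hao, Huang and Liu \cite{hhl} obtained a tradeoff with a short output by letting a second oracle record the intermediate results. Gao, Ji and Xie \cite{gjx} built on this to get a decision problem. Both problems were designed for the purpose. There are also recent tradeoffs for collision finding \cite{coll} and, under a symmetry assumption, for element distinctness \cite{mz}. For Subtraction games we know of no earlier quantum lower bound above $\Omega(n^{3/2})$ for bounded-error algorithms with polylogarithmic or larger memory.

Our hard games consist of $O(\log n)$ levels. Each level is a sparse random table, and its outcome determines which columns of the next table matter. We show that the time needed to learn much about these columns doubles from level to level. The doubling is modelled on classical pebbling arguments \cite{lt,dnw}. Using one table to record what is known about another is the idea of \cite{hhl}, who also suggest nesting it. They point out an obstacle: it is not clear that a product of bounded functions with small Fourier tails has a small tail \cite[Conjecture~2.2]{hhl}. Lemma~\ref{l:product} proves a version of this statement in which the degree grows by more than their conjectured factor $2$, but the error grows slowly enough for $O(\log n)$ iterations. The sparsity of the tables is what keeps the bound above $n^{3/2}$ until the memory is almost linear.

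\section{Definitions}

\subsection{Subtraction games and the winning function}
Following \cite{kk}, a game of $n$ stones is a binary matrix $\Gamma=(\Gamma_{j,i})_{0\le i<j\le n}$. A move from position $j$ to position $i$ is legal iff $\Gamma_{j,i}=1$, and a player without a legal move loses. The value of a position is given by
\[
\Win(\Gamma,j)=\bigvee_{i<j}\big(\Gamma_{j,i}\land\neg\Win(\Gamma,i)\big),
\]
and $\Win(\Gamma)=\Win(\Gamma,n)$. We call a game \emph{$b$-bounded} if $\Gamma_{j,i}=0$ whenever $j-i>b$. Every game is $n$-bounded.

\subsection{Algorithms with bounded memory}
A query may ask, in superposition, for an entry $\Gamma_{j,i}$. In the lower bounds it may also ask for the number of moves from $j$, or for the $t$-th smallest position accessible from $j$ in one move. As usual, the answer is added bitwise to an answer register.

An \emph{$S$-qubit algorithm} works on $S\ge\log_2 n$ qubits, which include the query registers. It starts from a basis state, alternates $T$ queries with arbitrary quantum channels that do not depend on $\Gamma$, and finally measures one qubit. So measurements, resets and random bits are free, and the channels may differ from step to step. The algorithm \emph{computes} a function if it is correct with probability at least $2/3$ on every input.

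A \emph{segment} is a run of consecutive operations of the algorithm. It is a channel depending on the input, and we identify it with its $4^S\times4^S$ matrix in the basis $|u\rangle\langle v|$. Composition of segments is then the matrix product.

\subsection{Fourier tails}
Consider finitely many independent random bits, each equal to $1$ with probability $p\in(0,1)$. The functions $\chi_\sigma=\prod_{x\in\sigma}(x-p)/\sqrt{p(1-p)}$, where $\sigma$ is a set of bits, form an orthonormal basis. So a matrix-valued function of the bits has an expansion $F=\sum_\sigma\widehat F(\sigma)\chi_\sigma$. We write $\|\cdot\|$ for the Frobenius norm, which is submultiplicative, and put
\[
\|F\|_\infty=\max\|F\|,\qquad \|F\|_2^2=\E\|F\|^2,\qquad
\tau(F,k)^2=\sum_{|\sigma|>k}\|\widehat F(\sigma)\|^2 .
\]
The \emph{tail} $\tau(\cdot,k)$ is a seminorm bounded by $\|\cdot\|_2$.

We shall use Chernoff's bound in the following form. If $Y$ is a sum of independent $[0,1]$-valued variables and $\E Y\le h/6$, then
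\begin{equation}\label{eq:chernoff}
\Pr[Y\ge h]\le 4^{-h}\,\E\big[4^Y\big]\le 4^{-h}e^{3\E Y}\le 2^{-h}.
\end{equation}

\section{Properties of Fourier tails}

Deleting the tail of a bounded function can make its values very large. We therefore cut the tail off smoothly, with the help of the following measure.

\begin{lemma}\label{l:cutoff}
Let $q\ge1$ and $m\ge q^2$ be integers, and let $B=3e^{3m/q}$. There is a signed measure $\mu$ on $[m/q^2,\infty)$ of total variation at most $B$ such that the function $\phi(x)=\int e^{-tx}\,d\mu(t)$ satisfies $0\le\phi(x)\le1$ for $x\ge0$, and $\phi(x)\ge1-B2^{-m}$ for $0\le x\le1$.
\end{lemma}
\begin{proof}
Let $\alpha=m/q^2\ge1$. The Laguerre polynomial $L_m(t)=\sum_{j}\binom mj(-t)^j/j!$ satisfies $\int_0^\infty e^{-t}L_m(t)^2dt=1$. By the Cauchy--Schwarz inequality, the function $\lambda(t)=e^{-(t-\alpha)}L_m(t-\alpha)$ has $\int_\alpha^\infty|\lambda(t)|\,dt\le1$. Termwise integration gives, for $u\ge0$,
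\[
\omega(u):=\int_\alpha^\infty e^{-ut}\lambda(t)\,dt=\frac{e^{-\alpha u}}{u+1}\Big(\frac u{u+1}\Big)^m\ge0 .
\]
On $[q,2q]$ we have $\omega(u)\ge e^{-2m/q}e^{-m/q}/(3q)$. Hence $Z:=\int_0^\infty\omega(u)\,du\ge1/B$.

Put $d\mu(t)=\lambda(t)\,dt/(tZ)$ on $[\alpha,\infty)$. Its total variation is at most $1/(\alpha Z)\le B$. By Fubini's theorem $\phi(x)=Z^{-1}\int_x^\infty\omega(u)\,du$, which lies in $[0,1]$. The last claim follows since $\omega\le2^{-m}$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{l:product}
Let $q,m,B$ be as in Lemma~\ref{l:cutoff}, and let $k\ge m$. If matrix-valued functions $F,H$ of compatible sizes satisfy $\|F\|_\infty,\|H\|_\infty\le\beta$, then
\[
\tau\big(FH,\,200q^4k\big)\le 2B\beta\big(\tau(F,k)+\tau(H,k)\big)+7B^2\beta^2\,2^{-m}.
\]
\end{lemma}
\begin{proof}
Let $D=100q^4m$. The proof has three steps.

\emph{Noisy functions.} Let $F_I$ denote $F$ averaged over the bits of a set $I$. If $I$ contains each bit independently with probability $1-e^{-s}$, then
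\[
P_sF:=\E_I[F_I]=\sum_\sigma e^{-s|\sigma|}\widehat F(\sigma)\chi_\sigma ,
\]
and $\|P_sF\|_\infty\le\beta$. Let $s,t\ge1/(6q^2)$, so that $1-e^{-s}$ and $1-e^{-t}$ are at least $1/(7q^2)$. We have $P_sF\cdot P_tH=\E_{I,J}[F_IH_J]$ with independent $I$ and $J$. The function $F_IH_J$ is bounded by $\beta^2$ and does not depend on the bits of $I\cap J$. By Cauchy--Schwarz,
\[
\big\|\E_{I,J}\,\widehat{F_IH_J}(\sigma)\big\|^2\le
\Pr[\sigma\cap I\cap J=\emptyset]\cdot\E_{I,J}\big\|\widehat{F_IH_J}(\sigma)\big\|^2 .
\]
For $|\sigma|>D$ the probability is at most $e^{-D/(49q^4)}\le4^{-m}$. Summing over these $\sigma$, we get
\begin{equation}\label{eq:noisy}
\tau(P_sF\cdot P_tH,\,D)\le\beta^22^{-m}.
\end{equation}

\emph{Tails at degree $6m$.} Take $\mu$ and $\phi$ from Lemma~\ref{l:cutoff}. Let
\[
F'=\int P_{t/(6m)}F\,d\mu(t)=\sum_\sigma\phi\Big(\frac{|\sigma|}{6m}\Big)\widehat F(\sigma)\chi_\sigma ,
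\]
and define $H'$ in the same way. Then $\|F'\|_\infty\le B\beta$ and $\|F-F'\|_2\le\tau(F,6m)+B\beta2^{-m}$, and likewise for $H$. Integrating \eqref{eq:noisy} gives $\tau(F'H',D)\le B^2\beta^22^{-m}$. Since $FH=F'H'+(F-F')H+F'(H-H')$,
\begin{equation}\label{eq:small}
\tau(FH,D)\le B\beta\big(\tau(F,6m)+\tau(H,6m)\big)+3B^2\beta^22^{-m}.
\end{equation}

\emph{Tails at degree $k$.} We use a random restriction $\rho$, as in \cite{lmn}. It leaves each bit free with probability $m/k$ and gives the other bits random values from their distribution. By Parseval's identity, for every function $U$ and every $h$,
\[
\E_\rho\big[\tau(U|_\rho,h)^2\big]=\sum_\sigma\|\widehat U(\sigma)\|^2\,\Pr\big[\mathrm{Bin}(|\sigma|,m/k)>h\big].
\]
If $h=6m$ and $|\sigma|\le k$, the probability is at most $2^{-6m}$ by \eqref{eq:chernoff}. If $h=D$ and $|\sigma|>200q^4k$, the mean exceeds $2D$, and the probability is at least $1/4$ by Chebyshev's inequality. Therefore
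\begin{align*}
\big(\E_\rho[\tau(F|_\rho,6m)^2]\big)^{1/2}&\le\tau(F,k)+\beta2^{-3m}\quad\text{(and likewise for $H$)},\\
\tau(FH,200q^4k)&\le2\big(\E_\rho[\tau(F|_\rho H|_\rho,D)^2]\big)^{1/2}.
\end{align*}
Now apply \eqref{eq:small} to $F|_\rho$ and $H|_\rho$, and use Minkowski's inequality. The additive error is $4B\beta^22^{-3m}+6B^2\beta^22^{-m}\le7B^2\beta^22^{-m}$.
\end{proof}

The next lemma says that a bounded function has little weight on sets which take much more than a $p$-fraction of a given set of bits.

\begin{lemma}\label{l:sparse}
For every set $J$ of bits, $\sum_\sigma4^{|\sigma\cap J|}\|\widehat F(\sigma)\|^2\le e^{12p|J|}\,\|F\|_\infty^2$.
\end{lemma}
\begin{proof}
The left side equals $\|F^+\|_2^2$, where $F^+$ is obtained by applying the map $F\mapsto2F-F_{\{x\}}$ for every $x\in J$. For one bit, this map gives $(1+p)F(0)-pF(1)$ at $0$, and $(2-p)F(1)-(1-p)F(0)$ at $1$. So at a point with $z$ zeros in $J$ we have $\|F^+\|\le(1+2p)^z3^{|J|-z}\|F\|_\infty$. Square this, take the expectation, and note that $(1-p)(1+2p)^2+9p\le1+12p$.
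\end{proof}

We call a query \emph{simple} if it is a direct sum, over a fixed orthogonal decomposition, of unitaries each of which depends on at most one bit. The following lemma is the standard recording argument \cite{zhandry,hm}.

\begin{lemma}\label{l:record}
Let $W$ be obtained from a constant matrix of norm $\beta$ by multiplying it on the left by constant isometries and by $t$ simple queries. For every integer $j\ge1$,
\[
\tau(W,j-1)\le\beta\big(2et\sqrt p/j\big)^j .
\]
In particular, $\tau(W,D)\le\beta2^{-D}$ for every $D\ge11t\sqrt p$.
\end{lemma}
\begin{proof}
Constant isometries do not change tails. A query preserves $\|\cdot\|_2$ and raises the degree by at most one. Each of its summands has the form $V_0+x(V_1-V_0)$, with $V_0,V_1$ unitary and $x=p+\sqrt{p(1-p)}\chi_{\{x\}}$. The part of this summand which raises the degree sends $w\chi_\sigma$, for $x\notin\sigma$, to $\sqrt{p(1-p)}(V_1-V_0)w\chi_{\sigma\cup\{x\}}$. So it has operator norm at most $2\sqrt p$.

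Let $a_{s,j}$ be the norm of the part of degree at least $j$ after $s$ queries. We have shown that $a_{s+1,j}\le a_{s,j}+2\sqrt p\,a_{s,j-1}$. By induction, $a_{t,j}\le\beta\binom tj(2\sqrt p)^j$. For the last claim take $j=\lfloor D\rfloor+1$ and note that $4e<11$.
\end{proof}

\section{Hard games}

We need Spielman's linear codes \cite{spielman}, which have constant rate, constant relative distance, and encoding circuits of linearly many XOR gates. After padding with zeros they give the following. There is a constant $0<\gamma<1/2$ such that for all integers $R_0$ and $1\le\kappa\le\gamma R_0$ some $\kappa\times R_0$ matrix $G_0$ over $\mathbb F_2$ has two properties:
\begin{itemize}
\item every nonempty sum of its rows has more than $\gamma R_0$ ones;
\item the map $u\mapsto uG_0$ is computed by $O(R_0)$ binary XOR gates.
\end{itemize}
Reversing the wires of the circuit shows that $r\mapsto G_0r$ is also computed by $O(R_0)$ such gates.

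The construction has positive integer parameters $d,g,R_0,\ell,M$, where $M$ is a power of two (possibly $1$) and $\ell M\le\gamma R_0$. We put
\[
R=gR_0,\qquad C=\ell M,\qquad p=1-2^{-1/\ell}\le(\ln2)/\ell .
\]
Take $G_0$ with $\kappa=\ell\log_2M$ rows (no rows if $M=1$), and let $G=(G_0|\cdots|G_0)$ consist of $g$ copies of it. Every nonempty sum of rows of $G$ has more than $\gamma R$ ones. We identify $\mathbb F_2^\kappa$ with $[M]^\ell$, where $[M]=\{1,\dots,M\}$.

The random input $X$ consists of $d$ \emph{tables} $X_1,\dots,X_d$ of independent bits, each equal to $1$ with probability $p$. A table has $R$ rows, and $C$ columns indexed by pairs $(a,v)\in[\ell]\times[M]$. Fix any $y_1\in[M]^\ell$ and define
\[
r_i(j)=\bigvee_{a=1}^\ell X_i\big(j,(a,y_i(a))\big),\qquad y_{i+1}=Gr_i,\qquad f(X)=\bigoplus_{j=1}^Rr_d(j).
\]

We call the $\ell$ columns $(a,y_i(a))$ of $X_i$, and their bits, \emph{active}. They are determined by $X_1,\dots,X_{i-1}$. Fixing all bits of $X$ other than the active bits of $X_i$ therefore partitions the inputs into subcubes, which we call \emph{$i$-fibres}. On an $i$-fibre the active bits are still independent, with the same $p$. Since $(1-p)^\ell=1/2$, the vector $r_i$ is uniform on it.

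\begin{lemma}\label{l:game}
There is a constant $c_1$ with the following property. If $c_1R_0\le b$ and $c_1dR\le n$, then there are $b$-bounded games $\Gamma^X$ of $n$ stones such that $\Win(\Gamma^X)=f(X)$ for all $X$, and a query to $\Gamma^X$ is simple in the bits of $X$.
\end{lemma}
\begin{proof}
The value of a position is the NAND of the values accessible from it, and a position without moves has value $0$. So a constant, a negation, a copy or a binary XOR costs $O(1)$ positions.

Each table is served by $g$ consecutive blocks of positions, one for each group of $R_0$ rows. A block of table $i$ copies from the preceding block the vector $y_i$ and the contributions of the earlier rows of this table to $Gr_i$ and to $\bigoplus_jr_i(j)$. In the first block of a table these contributions are zero, and $y_i$ is the sum just completed (or a constant, if $i=1$). The block then contains:
\begin{itemize}
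\item For each column $(a,v)$, a position with moves to the $\log_2M$ literals, in the bits of $y_i(a)$, which are all true exactly when $y_i(a)=v$. This position is losing iff the column is active. It is followed immediately by its \emph{twin}, whose only move goes to a constant $0$. Twins are always winning.
\item For each of its $R_0$ rows $j$, a position with one move per column. The move goes to the position of the column if $X_i(j,(a,v))=1$, and to the twin otherwise. The value of this position is $r_i(j)$.
\item XOR gates which add the contributions of these rows, the parity coming last.
\end{itemize}
For a suitable $c_1$, a block has at most $c_1R_0/2$ positions. Moves stay inside a block or go to the preceding one. We number the positions consecutively so that the last one is $n$, and give no moves to the unused small positions. The game is $b$-bounded and has value $f(X)$.

The number of moves from each position is fixed. Each matrix entry, and each entry of a sorted list of moves, depends on at most one bit of $X$. So the queries are simple.
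\end{proof}

The role of the code is to hide $y_{i+1}$ from polynomials of low degree. This is the resilience of linear codes \cite{chor}.

\begin{lemma}\label{l:hide}
Let $G'$ be a binary matrix with $R$ columns in which every nonempty sum of rows has more than $D$ ones. On an $i$-fibre, let $U$ be a real polynomial of degree at most $D$ in the active bits. Then for every function $\varphi$ we have $\E[U\varphi(G'r_i)]=\E[U]\cdot\E_y[\varphi(y)]$, where $y$ is uniform.
\end{lemma}
\begin{proof}
By linearity we may assume that $U$ is a monomial. It involves at most $D$ rows of $X_i$; condition on them. The other bits of $r_i$ stay independent and uniform. The rows of $G'$ stay linearly independent after deleting at most $D$ columns. So $G'r_i$ is still uniform.
\end{proof}

In particular, taking for $G'$ one row of ones, we see that on a $d$-fibre $2f-1$ is orthogonal to all polynomials of degree less than $R$. Also, an algorithm which accepts $\Gamma^X$ with probability $\mathrm{acc}(X)$ is correct on a random $X$ with probability
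\begin{equation}\label{eq:success}
\tfrac12+\E\big[\mathrm{acc}\cdot(2f-1)\big].
\end{equation}

\section{Quantum query complexity}

Hereafter $b_0$ is a sufficiently large absolute constant, and $b_0\le b\le n$.

We begin with the case of large memory. Here the game is just a parity of ORs, as in the bound of \cite{senge} for $b=n$.

\begin{lemma}\label{l:large}
Computing $\Win$ on $b$-bounded games takes $\Omega(n\sqrt b)$ queries, whatever the memory is.
\end{lemma}
\begin{proof}
Take $d=M=1$, $R_0=\lfloor b/c_1\rfloor$, $\ell=\lfloor\gamma R_0\rfloor$ and $g=\lfloor n/b\rfloor$. Then $R=\Theta(n)$ and $\ell=\Theta(b)$. Suppose $T\le R\sqrt\ell/200$. Replace the channels by isometries, and let $\psi(X)$ be the final unit vector. By Lemma~\ref{l:record} with $j=\lceil R/2\rceil$, its part $\psi'$ of degree less than $R/2$ satisfies $\|\psi-\psi'\|_2\le0.06$.

Let $\Pi$ be the accepting projection. The polynomial $\|\Pi\psi'\|^2$ has degree less than $R$, and its average distance from $\mathrm{acc}=\|\Pi\psi\|^2$ is at most $0.12$. So \eqref{eq:success} is at most $0.62<2/3$.
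\end{proof}

For an $S$-qubit algorithm we now set
\begin{gather*}
d=\lceil2\log_2n\rceil+1,\qquad q=12d,\qquad K=200q^4,\qquad m=q(S+q),\\
R_0=\Big\lfloor\frac b{c_1d}\Big\rfloor,\qquad g=\Big\lfloor\frac nb\Big\rfloor,\qquad \ell=\Big\lceil\frac{56Km}\gamma\Big\rceil .
\end{gather*}
We call the memory \emph{small} if $K\ell\le R_0$. In this case let $M$ be the largest power of two with $K\ell M\le R_0$. Since $K\ge1/\gamma$, the construction and Lemma~\ref{l:game} apply. We also put
\[
k=\frac{28mR}\ell,\qquad T_0=\frac{Mk\sqrt\ell}{132K},\qquad \Lambda=e^{4m/q},\qquad \eta=\Lambda^22^{-m}.
\]
These choices give
\begin{equation}\label{eq:params}
\frac R\ell\ge K\ge\log_2n,\qquad m\le k,\qquad 2Kk\le\gamma R,\qquad \frac{Mk}{12K}\ge\max\{m,\,11T_0\sqrt p\}.
\end{equation}
Moreover $4B2^S\le\Lambda$, with $B$ as in Lemma~\ref{l:cutoff}. So $2^{S-m}\le\eta$, and for $\|F\|_\infty,\|H\|_\infty\le2^S$ and $k'\ge m$ Lemma~\ref{l:product} gives
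\begin{equation}\label{eq:product}
\tau(FH,Kk')\le\tfrac\Lambda2\big(\tau(F,k')+\tau(H,k')\big)+\eta .
\end{equation}

For a function $F$ of $X$, let $\tau_i(F,k)^2$ be the expectation of $\tau(F|_\xi,k)^2$, where $\xi$ is the $i$-fibre of a random input. Like $\tau$, this defines a seminorm bounded by $\|\cdot\|_2$.

Informally: for a segment $\Phi$, a small value of $\tau_i(\Phi,k)$ means that it finds at most $k$ active ones in table $i$, whatever its memory holds at the start. The next lemma says that a segment which finds at most $Kk$ of them in one table finds at most $k$ in the next.

\begin{lemma}\label{l:level}
Let the memory be small, and let $\Phi$ be a segment with at most $T_0$ queries to $\Gamma^X$. Then $\|\Phi\|_\infty\le2^S$, and for $1\le i<d$,
\[
\tau_{i+1}(\Phi,k)\le\tau_i(\Phi,Kk)+4\eta .
\]
\end{lemma}
\begin{proof}
Replace each channel of the segment by an isometry with a fresh environment. The segment becomes an isometry of norm $2^{S/2}$, of the form considered in Lemma~\ref{l:record}. Rearrange its entries into a matrix $W$ whose columns are indexed by the environment. Then $WW^*$ is the Choi matrix of the segment, which is a rearrangement of the entries of $\Phi$. Rearrangements change neither norms nor tails. In particular $\|\Phi\|_\infty\le2^S$.

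Call a set $\sigma$ of bits of $X_{i+1}$ \emph{spread} if
\begin{itemize}
\item[(a)] $|\sigma|\le Mk/12$, and
\item[(b)] any $2m$ columns together contain at most $k/2$ elements of $\sigma$.
\end{itemize}

\emph{Almost all weight of $\Phi$ is on spread sets.} Let $k'=Mk/(12K)$. By \eqref{eq:params} and Lemma~\ref{l:record}, $\tau(W,k')\le2^{S/2-m}$. Then \eqref{eq:product}, applied to $W$ and $W^*$, gives $\tau(\Phi,Mk/12)\le2\eta$.

Next apply Lemma~\ref{l:sparse} to each of the at most $C^{2m}\le2^{2mR/\ell}$ sets of $2m$ columns. The Fourier terms of $\Phi$ whose part in $X_{i+1}$ violates (b) have total squared norm at most
\[
2^{2mR/\ell}\cdot4^{-k/2}\cdot e^{24pmR}\cdot4^S\le2^{(2-28+24)mR/\ell}\,4^S\le\eta^2 .
\]
Let $\Pi'$ be the orthogonal projection which keeps the terms whose part in $X_{i+1}$ is spread. We have shown that $\|\Phi-\Pi'\Phi\|_2\le3\eta$.

\emph{A spread set rarely has many active bits.} For $y\in[M]^\ell$, let $N(\sigma,y)$ be the number of elements of $\sigma$ in the columns $(a,y(a))$. Let $\sigma$ be spread and $y$ uniform. The $2m$ columns with the most elements of $\sigma$ contribute at most $k/2$ to $N(\sigma,y)$. Each other column has at most $k/(4m)$ elements. So the contribution of the other columns, multiplied by $4m/k$, is a sum of $\ell$ independent $[0,1]$-valued variables. Its mean is at most $(4m/k)|\sigma|/M\le m/3$. By \eqref{eq:chernoff},
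\begin{equation}\label{eq:miss}
\Pr_y\big[N(\sigma,y)>k\big]\le2^{-2m}.
\end{equation}

\emph{The segment cannot aim at the active columns.} Let $\Pi$ be the orthogonal projection which deletes the terms of degree above $Kk$ on every $i$-fibre. It acts only on the variables $X_1,\dots,X_i$, while $\Pi'$ acts only on $X_{i+1}$. So they commute. For $A=\Pi\Pi'\Phi$ we have
\begin{equation}\label{eq:close}
\|\Phi-A\|_2\le\tau_i(\Phi,Kk)+3\eta .
\end{equation}
Write $A=\sum_\sigma A_\sigma\chi_\sigma$, where $\sigma$ runs over the spread sets and $A_\sigma$ does not depend on $X_{i+1}$. The vector $y_{i+1}$ does not depend on $X_{i+1}$ either, so Parseval's identity in these variables gives
\[
\tau_{i+1}(A,k)^2=\sum_\sigma\E\Big[\|A_\sigma\|^2\cdot\mathbf 1\big[N(\sigma,y_{i+1})>k\big]\Big].
\]
On each $i$-fibre, $\|A_\sigma\|^2$ is a polynomial of degree at most $2Kk\le\gamma R$. By Lemma~\ref{l:hide} we may replace $y_{i+1}=Gr_i$ by an independent uniform $y$. Then \eqref{eq:miss} gives $\tau_{i+1}(A,k)\le2^{-m}\|A\|_2\le\eta$. Together with \eqref{eq:close} this proves the lemma.
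\end{proof}

\begin{theorem}\label{th:main}
Let $b_0\le b\le n$. An $S$-qubit algorithm which computes $\Win$ on $b$-bounded games of $n$ stones makes
\[
T=\Omega\left(\frac{nb}{\sqrt{\min\{S,b\}}\,\log^{17}n}\right)
\]
queries. In particular, for arbitrary games $T^2S=\widetilde\Omega(n^4)$.
\end{theorem}
\begin{proof}
We have $K=\Theta(\log^4n)$, $m=\Theta(S\log n)$ and $\ell=\Theta(Km)$. If the memory is not small, then $b=O(dK\ell)=O(S\log^{10}n)$, and the claim follows from Lemma~\ref{l:large}.

Let the memory be small. Then $S\le b$, $R=\Theta(n/d)$ and $C=\Theta(b/(dK))$, so
\[
T_0=\frac7{33}\cdot\frac{CRm}{K\ell^{3/2}}=\Theta\left(\frac{nb}{\sqrt S\,\log^{33/2}n}\right).
\]
Also $T_0\le CR\le n^2\le2^{d-1}$. Suppose that $T\le T_0$. We shall show that the algorithm fails on $\Gamma^X$.

Let $\epsilon_i$ be the largest value of $\tau_i(\Phi,k)$ over the segments $\Phi$ with at most $2^{i-1}$ queries. A segment with at most one query has degree at most $2\le k$, so $\epsilon_1=0$.

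A segment with at most $2^i$ queries is a product $\Phi=\Phi''\Phi'$ of two segments with at most $2^{i-1}$ queries each. Apply \eqref{eq:product} on every $i$-fibre and use Minkowski's inequality. This gives $\tau_i(\Phi,Kk)\le\Lambda\epsilon_i+\eta$. By Lemma~\ref{l:level},
\[
\epsilon_{i+1}\le\Lambda\epsilon_i+5\eta\qquad(1\le i<d).
\]
Since $\Lambda\ge2$ and $q=12d$,
\[
\epsilon_d\le10\eta\Lambda^{d-2}=10\,e^{m/3}2^{-m}\le10\cdot2^{-m/2}.
\]

The whole algorithm is a segment $\Phi$ with at most $2^{d-1}$ queries. Its acceptance probability is a sum of at most $2^S$ distinct entries of $\Phi$. Hence $\tau_d(\mathrm{acc},k)\le2^{S/2}\epsilon_d\le2^{-S}$. On each $d$-fibre, the part of $\mathrm{acc}$ of degree at most $k<R$ is orthogonal to $2f-1$. By \eqref{eq:success} and Cauchy--Schwarz, the algorithm is correct with probability at most $1/2+2^{-S}<2/3$.
\end{proof}

We add two remarks on this theorem:
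\begin{itemize}
\item The games used for small memory are hard only for lack of memory. A deterministic algorithm which stores $y_i$ and a partial sum of $Gr_i$ needs to read only the active bits. It uses $O(\ell\log n)=\widetilde O(S)$ bits and $dR\ell=\widetilde O(nS)$ queries.
\item The losing positions form the lexicographically first maximal independent set of the undirected graph defined by $\Gamma$. So $T^2S=\widetilde\Omega(n^4)$ also holds for deciding, from the adjacency matrix of a graph, whether its last vertex is in this set.
\end{itemize}

The algorithm of \cite{kk} actually finds the values of all positions. For this task the usual method for long outputs \cite{bc,ksw} applies, and our lemmas give a larger bound. We let an algorithm print pairs $(j,w)$, at any time and in any order, on a write-only classical tape which is not counted in $S$.

\begin{theorem}\label{th:table}
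Suppose that on every game of $n\ge b_0$ stones an $S$-qubit algorithm with $T$ queries prints, with probability at least $2/3$, all pairs $(j,\Win(\Gamma,j))$ and no other pairs. Then $TS=\Omega(n^{5/2})$.
\end{theorem}
\begin{proof}
Take $d=g=M=1$, $R=\lfloor n/c\rfloor$ for a large constant $c$, and $\ell=\lfloor\gamma R\rfloor$. Add to the game $O(R)$ positions which compute $u=G'r_1$, where $G'$ is Spielman's $\ell\times R$ matrix. Put $h=2S+3$ and $t=\lfloor\gamma R\sqrt\ell/22\rfloor=\Theta(n^{3/2})$. If $h>\ell$, the claim follows from Lemma~\ref{l:large}. Otherwise it is enough to show that $T>t\lfloor\ell/h\rfloor$.

Suppose not, and cut the algorithm into at most $\lfloor\ell/h\rfloor$ parts with at most $t$ queries each. In a successful run some part is \emph{lucky}: it prints at least $h$ different bits of $u$, all correctly.

Start one part from the maximally mixed state, purify it, and let $\psi(X)$ be the final unit vector, including the printed text. By Lemma~\ref{l:record}, its truncation $\psi'$ to degree $\gamma R/2$ satisfies $\|\psi-\psi'\|_2\le2^{-h/2}$. For each text, the squared norm of the corresponding component of $\psi'$ has degree at most $\gamma R$. By Lemma~\ref{l:hide}, the lucky components of $\psi'$ have expected total squared norm at most $2^{-h}$. So the part is lucky with probability at most $4\cdot2^{-h}$.

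On every input, the true starting state is at most $2^S$ times the maximally mixed state in the semidefinite order. So in the real run the part is lucky with probability at most $2^{S+2-h}\le1/(2n)$. There are at most $n$ parts, so the algorithm succeeds with probability at most $1/2$, a contradiction.
\end{proof}

\section{Quantum Algorithm}

It remains to compare the lower bounds with what can be achieved. Algorithm~\ref{alg} is the algorithm of \cite{kk}, except that it forgets the positions which are no longer accessible. The subroutine \textsc{Grover} tells, with error at most $1/n^2$, whether one of at most $b$ given conditions holds. It uses $O(\sqrt b\log n)$ queries and $O(\log n)$ qubits \cite{grover,bbht}.

\begin{algorithm}
\caption{Computing $\Win(\Gamma)$ for a $b$-bounded game}\label{alg}
\begin{algorithmic}
\State $w_0\gets0$
\For{$j=1\ldots n$}
  \State $w_{j\bmod(b+1)}\gets\textsc{Grover}\big\{\Gamma_{j,i}\land\neg w_{i\bmod(b+1)}\ \big|\ \max\{0,j-b\}\le i<j\big\}$
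\EndFor
\State \Return $w_{n\bmod(b+1)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Let $\max\{b_0,\log_2n\}\le b\le n$. Among the algorithms which compute $\Win$ on $b$-bounded games, the least value of $T^2S$ is $\widetilde\Theta(n^2b^2)$. The least memory with which $\widetilde O(n\sqrt b)$ queries suffice is $\widetilde\Theta(b)$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg} follows the definition of $\Win$ and errs with probability at most $1/n$. It has $T=O(n\sqrt b\log n)$ and $S=b+O(\log n)$. Both lower bounds follow from Theorem~\ref{th:main}.
\end{proof}

We do not claim that Theorem~\ref{th:main} is tight for $S$ much smaller than $b$; the true number of queries may be far larger there. For arbitrary games, however, it settles how much memory the speedup takes. The algorithm of Khadiev and Kravchenko is optimal in $T^2S$ up to logarithmic factors. With memory $n^{1-\delta}$, for a constant $0<\delta<1$, at least $n^{3/2+\delta/2-o(1)}$ queries are needed, and with memory $n^{o(1)}$ at least $n^{2-o(1)}$.

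\begin{thebibliography}{99}

\bibitem{bhk} P.~Beame, B.~Holman, N.~Kornerup. A noise operator approach to quantum query complexity and time-space tradeoff lower bounds. arXiv:2609.40334, 2026.

\bibitem{bkw} P.~Beame, N.~Kornerup, M.~Whitmeyer. Quantum time-space tradeoffs for matrix problems. \emph{STOC}, 2024. arXiv:2401.05321.

\bibitem{bc} A.~Borodin, S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.} 11(2), 1982.

\bibitem{bbht} M.~Boyer, G.~Brassard, P.~H{\o}yer, A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46(4--5), 1998.

\bibitem{chor} B.~Chor, O.~Goldreich, J.~H{\aa}stad, J.~Friedman, S.~Rudich, R.~Smolensky. The bit extraction problem or $t$-resilient functions. \emph{FOCS}, 1985.

\bibitem{dnw} C.~Dwork, M.~Naor, H.~Wee. Pebbling and proofs of work. \emph{CRYPTO}, 2005.

\bibitem{coll} Fast quantum algorithms for collision finding require exponential memory. arXiv:2612.37740, 2026.

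\bibitem{gjx} M.~Gao, Z.~Ji, Z.~Xie. Quantum query advantage requires space. arXiv:2609.29497, 2026.

\bibitem{grover} L.~Grover. A fast quantum mechanical algorithm for database search. \emph{STOC}, 1996.

\bibitem{hm} Y.~Hamoudi, F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. \emph{ACM Trans. Comput. Theory} 15, 2023.

\bibitem{hhl} Z.~Hao, Z.~Huang, Q.~Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763, 2026.

\bibitem{kk} K.~Khadiev, D.~Kravchenko. On the complexity of solving Subtraction games. arXiv:1808.03494, 2018. A version with D.~Serov appeared in \emph{CSR} 2019, LNCS 11532.

\bibitem{ksw} H.~Klauck, R.~\v{S}palek, R.~de~Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. \emph{SIAM J. Comput.} 36(5), 2007.

\bibitem{lt} T.~Lengauer, R.~Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. \emph{J. ACM} 29(4), 1982.

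\bibitem{lmn} N.~Linial, Y.~Mansour, N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM} 40(3), 1993.

\bibitem{mz} F.~Magniez, S.~Zur. Tight time-space lower bounds for collision finding and element distinctness under label symmetry. arXiv:2609.10808, 2026.

\bibitem{senge} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026, Section~10.33.19.

\bibitem{spielman} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42(6), 1996.

\bibitem{zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
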